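# Dilute Haar Random Grains Make Random Floquet Circuits Mixing in Two or More Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that in dimension $d\ge2$, an arbitrarily small density of finite chaotic regions prevents a disordered periodic quantum circuit from localizing. The circuit has two layers of gates on cubes of $2^d$ qubits and is repeated forever. Its gates are drawn once, independently, from any distribution of bounded density, so they may be arbitrarily close to non-interacting. To each period we add fixed, independent Haar random unitaries on a lattice of larger cubes ("grains") of spacing $\ell$.

Suppose each grain has at least $C\ell$ qubits, where $C$ depends only on the gate distribution and on $d$. Then almost surely all infinite-temperature correlations of local operators decay to zero, and the only conserved quasi-local operators are the scalars. The grains need to occupy only an $O(\ell^{1-d})$ fraction of the qubits. This is a rigorous, finite-density form of the instability of many-body localization predicted by De Roeck and Huveneers.

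Our method also shows that the same architecture without grains is almost surely mixing when its gates are Haar random and its sites have a sufficiently large, fixed dimension.

## 1 Introduction

Random quantum circuits are usually analyzed with fresh gates at every layer. A periodically driven system has no fresh randomness, since it applies the same gates in every period. Such a *Floquet circuit* might not scramble at all. If its gates are weakly interacting and strongly disordered, it is a candidate for many-body localization, in which each qubit remembers its input forever.

Fefferman, Ghosh and Zhan [FGZ24] proved that in a Haar random circuit, the influence of one qubit on another decays at most exponentially along a path between them. They used this to limit the speed of scrambling. We use a bound of the same kind to force scrambling.

The link is a heuristic of De Roeck and Huveneers [DH17]. A chaotic region of $m$ qubits has level spacing about $2^{-m}$. If influence decays only exponentially, the region should act as a bath out to distance of order $m$. For $d\ge2$ this is far larger than its diameter. We prove that a lattice of such regions makes the whole system mixing.

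In this paper, the *brickwork circuit* on $\mathbb Z^d$ has one gate on each block $c+\{0,1\}^d$ whose corner $c$ has all coordinates even (first layer) or all coordinates odd (second layer). Given positive even integers $w\le\ell/2$, the *grains* are the cubes
$$\Gamma_z=\ell z+\{0,\dots,w-1\}^d,\qquad z\in\mathbb Z^d.$$
One period applies a unitary $u_z$ on each grain and then the two layers. Let $A(t)$ be the operator $A$ after $t$ periods, and let $\mathrm{tr}$ be the normalized trace. The circuit is *mixing* if, for all local operators $A$ and $B$,
$$\lim_{t\to\infty}\mathrm{tr}\big(B\,A(t)\big)=\m3{}\mathrm{tr}(B)\,\mathrm{tr}(A).$$

**Theorem 1.1.** *Let $d\ge2$, and let $\nu$ be a distribution on $2^d$-qubit gates with bounded density with respect to the Haar measure. There is a constant $C=C(\nu,d)$ with the following property. Draw the brickwork gates from $\nu$ and the unitaries $u_z$ from the Haar measure, all independently, and repeat them in every period. If $w^d\ge C\ell$, then the circuit is mixing almost surely.*

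We make four comments on the statement.

- The disorder may be arbitrarily strong. For example, $\nu$ may be uniform on the gates within $10^{-100}$ of a product of single-qubit rotations. Only $C$ changes.
- With the smallest allowed $w$, the grains cover an $O(\ell^{1-d})$ fraction of the qubits, which tends to zero as $\ell$ grows. The conclusion covers every qubit, including those in rare, nearly decoupled regions.
- Time goes to infinity while every grain keeps a fixed finite size. A single grain cannot absorb information indefinitely, so the effect is collective.
- We do not prove the full avalanche conjecture of [DH17], in which one large grain starts a bath that grows without bound. In particular, we do not decide whether the circuit without grains localizes. We also obtain no rate of decay.

### 1.1 Applications

#### 1.1.1 Absence of localization

Many-body localization is usually characterized by quasi-local conserved operators. Theorem 1.1 excludes them, however slowly their tails decay. Let $\mathcal H$ be the completion of the local operators in the norm $\|A\|=\mathrm{tr}(A^\dagger A)^{1/2}$.

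**Corollary 1.2.** *Under the assumptions of Theorem 1.1, the following hold almost surely.*

1. *If $A\in\mathcal H$ and $A(1)=e^{i\theta}A$, then $A$ is a scalar.*
2. *If finitely many sites start in any state and the others are maximally mixed, then the state of every finite region converges to the maximally mixed state.*
3. *Restrict one period to the gates and grains inside $[-L,L]^d$, and choose any orthonormal eigenbasis. For each local $A$, the average of $|\langle\psi|A|\psi\rangle-\mathrm{tr}A|^2$ over this basis tends to zero as $L\to\infty$.*

#### 1.1.2 Haar random Floquet circuits

Repeating a Haar random circuit gives a standard model of many-body chaos [CDC18]. It is normally solved by sending the local dimension to infinity first. Our method handles infinite time at fixed local dimension.

**Theorem 1.3.** *For every $d\ge2$ there is $h_0$ such that the following holds for $h\ge h_0$. The periodic brickwork circuit on $h$-dimensional sites, with independent Haar random gates and no grains, is almost surely mixing and satisfies the three conclusions of Corollary 1.2.*

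### 1.2 Main Technical Tool: A Worst-Case Influence Bound

In [FGZ24], the other inputs are fixed before the gates are drawn. In a Floquet circuit, the operator entering a gate already depends on that gate. We therefore need a bound that holds for all operators at once.

The *occupation* of a gate, at one of its applications, is the norm of the component of the evolving operator that acts nontrivially on the gate's sites.

**Theorem 1.4.** *In a periodic two-layer circuit, let $g_0,\dots,g_D$ be distinct gates, with consecutive gates sharing a qubit. Let $g_1,\dots,g_D$ be independent with law $\nu$ as in Theorem 1.1. With probability at least $1-\delta$ over these $D$ gates, the following holds for all choices of the other gates and all operators.*

*If an application of $g_D$ has occupation $x$, then some application of $g_0$, at most $D$ layers earlier or later, has occupation at least*
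$$x\cdot(2^{-D}\delta)^{c_\nu},$$
*where $c_\nu$ depends only on $\nu$.*

Allowing both directions of time is what makes this worst-case statement possible.

### 1.3 Related Works

The anti-concentration inequality that we use, and the idea of multiplying its bounds along a path, are from [FGZ24]. Arunachalam, Huang and Sinha [AHS26] improved the exponent in that inequality. The original form suffices here.

Modeling a chaotic inclusion by a random matrix, and comparing its level spacing with an exponentially small coupling, is the approach of [DH17]. That analysis is heuristic, and it has been studied further in [LHD17, PBA19]. In the other direction, Imbrie [Imb16] derived localization for a one-dimensional spin chain under an assumption on level statistics. We know of no earlier proof that a small density of bounded-size inclusions makes a strongly disordered interacting system mixing.

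Mixing is known for special families, such as dual-unitary circuits [BKP19] and Clifford automata [KR26]. Kos, Bertini and Prosen [KBP21] have partial results on stability near dual-unitarity. The closest rigorous result on our architecture is by Farshi et al. [FRT+23]. For random four-qubit Clifford gates in two dimensions, they show that a single-site Pauli operator spreads at light speed with probability at least $0.44$. This does not exclude conserved operators. For Haar random Floquet circuits and the role of the large-dimension limit, see [Cha26].

Three techniques below are borrowed. Lemma 4.3 is a quantum expander estimate in the spirit of [Has07, Pis14]. Section 5 sums coherent fault paths by fixing a few locations and using unitarity elsewhere, as in fault tolerance [AGP06]. Section 6.3 adapts Zhandry's method of recording quantum queries [Zha19].

## 2 Technical Overview

### 2.1 Walls and Excursions

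We expand an evolving operator according to which grains it occupies at each time. Two events have small amplitude.

In a *wall*, one grain stays occupied for a long time while a neighboring grain stays empty. By Theorem 1.4, the operator leaks between them at rate at least $2^{-O(\ell)}$. A wall therefore cannot survive for a suitable time $T=2^{O(\ell)}$.

In an *excursion*, an empty grain becomes occupied and then empties again within time $2T$. A Haar random grain suppresses this when its dimension $2^{w^d}$ exceeds a fixed power of $T$. This is the source of the condition $w^d\ge C\ell$. The estimate uses the independence of the grain from its surroundings, which matters because a tailored environment can retrieve information much sooner [HP07].

### 2.2 Exploring the Plane of Grains

If neither event occurs near an occupied grain, all its neighbors are occupied at nearby times. Since the operator occupies only finitely many grains, a closed contour of these events must surround it. We find such a contour with a decision tree that spends a constant number of queries per event. Different leaves describe disjoint sets of histories, so we can add their amplitudes despite interference.

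### 2.3 Passing to Infinite Time

Rare regions can trap an operator for arbitrarily long. We avoid estimating these times by studying weak limits of the evolution. Let $\mu$ be the largest occupation of one well-placed grain by a unit vector in the range of such a limit. The exploration gives $\mu^2\le\mu^2/3$, so $\mu=0$. The influence bound then carries this exact zero to every site.

## 3 Preliminaries

We give $\mathcal H$ the inner product $\langle B,A\rangle=\mathrm{tr}(B^\dagger A)$, and write $\mathcal H_0$ for its traceless part. For maps on $\mathcal H$, $\|\cdot\|$ is the operator norm. We use $\mathrm{Tr}$ and $\|\cdot\|_{\mathrm F}$ for the unnormalized trace and Frobenius norm.

For a finite set $X$ of sites, $E_X$ is the orthogonal projection onto the operators that act as the identity on $X$, and $N_X=I-E_X$. These projections commute, and $\|N_{X\cup Y}A\|\le\|N_XA\|+\|N_YA\|$. The projections onto operators with support exactly $S$, for finite $S$, are mutually orthogonal and sum to $I$.

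A *two-layer circuit* has two layers of gates, each on disjoint blocks of bounded diameter. We use the same letter for a gate and its block. We assume that the first layer covers all sites, and that the gates form a connected graph under sharing a site.

The first layer is applied at integer times and the second at half-integer times. A gate applied at time $t$ acts between $t$ and $t+\frac12$, by $\mathrm{Ad}_g(A)=gAg^\dagger$. For $t\in\frac12\mathbb Z$, let $\mathcal W_t$ be the evolution from time $0$ to time $t$. Put $A(t)=\mathcal W_tA$ and $\mathcal F=\mathcal W_1$. The occupation of a gate $g$ applied at time $t$ is
$$\|N_gA(t)\|=\|N_gA(t+\tfrac12)\|.$$

We use three known results.

**Proposition 3.1** ([FGZ24, Theorem 1.6]). *Let $f$ be a polynomial in the entries of $u$ and $u^\dagger$ that is not identically zero on $\mathbb U(q)$. There are $c,c'>0$, depending only on $q$ and the degree, such that Haar random $u$ satisfies $\Pr[|f|^2\le x\,\mathbf E|f|^2]\le c'x^c$ for all $x>0$.*

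**Proposition 3.2** ([Mec19, Theorem 5.17]). *There is an absolute $c>0$ such that for $q\ge3$, Haar random $u\in\mathbb U(q)$, and $f:\mathbb U(q)\to\mathbb C$ that is $L$-Lipschitz in the Frobenius norm, $\Pr[|f-\mathbf Ef|>x]\le4e^{-cqx^2/L^2}$.*

**Proposition 3.3** ([Kes86, Lemma 2.23]; see also [Tim13]). *Let $O\subset\mathbb Z^2$ be finite and connected. Its exterior boundary is the set of its neighbors that can be joined to infinity outside $O$. This boundary is connected when diagonal steps are allowed.*

## 4 Influence Bound

For a gate $g$ and a subset $V$ of its sites, define
$$\varepsilon_V(g)=\|E_V\,\mathrm{Ad}_g\,E_VN_g\|,\qquad \gamma(g)=1-\max_{v\in g}\varepsilon_{\{v\}}(g).$$

**Lemma 4.1.** *If $g$ is applied at time $t$, then for every $A\in\mathcal H$,*
$$(1-\varepsilon_V(g))\,\|N_gA(t)\|\le\|N_VA(t)\|+\|N_VA(t+\tfrac12)\|.$$
*In particular, suppose $\gamma(g)>0$ and another gate $g'$ shares a site with $g$. Then the occupation of $g$ is at most $2/\gamma(g)$ times the larger of the occupations of $g'$ in the two adjacent layers.*

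*Proof.* Let $\mathcal U$ be the layer containing $g$, and let $B=N_gA(t)$. Write
$$\mathcal UB=N_V\mathcal UB+E_V\mathcal UN_VB+E_V\mathcal UE_VB.$$
The first term is $N_VA(t+\frac12)$. The second has norm at most $\|N_VA(t)\|$, and the third at most $\varepsilon_V(g)\|B\|$. For the last claim, let $V$ be a shared site. ∎

**Lemma 4.2.** *A Haar random gate on any fixed finite set of sites satisfies $\Pr[\gamma(g)\le x]\le c'x^c$ for some $c,c'>0$. Hence, under any bounded density, $\gamma(g)>0$ almost surely and $\mathbf E[\gamma(g)^{-\theta}]<\infty$ for some $\theta>0$.*

*Proof.* Fix a site $v$, and let $R=E_v\mathrm{Ad}_gE_vN_g$ act on the operators of the block. Then $f=\det(I-R^*R)$ is a polynomial in $g$ and $g^\dagger$, and $0\le f\le2(1-\|R\|)$. By Proposition 3.1 and a union bound over $v$, it suffices to find one $g$ with $\|R\|<1$.

Write $g$ in blocks $g_{ab}$ indexed by a basis of $v$. On the first two basis states take
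$$g=\begin{pmatrix}\cos\Theta&-(\sin\Theta)W\\ \sin\Theta&(\cos\Theta)W\end{pmatrix},$$
and take the identity on any others. Here $W$ is the cyclic shift, and $\Theta$ is diagonal with distinct entries in $(0,\pi/2)$.

If $\|R\|=1$, then $g(I\otimes X)g^\dagger=I\otimes Y$ for some nonzero traceless Hermitian $X,Y$. This gives $g_{ab}X=Yg_{ab}$, so $X$ commutes with every $g_{ab}^\dagger g_{a'b'}$. It therefore commutes with $\cos^2\Theta$ and $(\cos\Theta\sin\Theta)W$. Only scalars do so, a contradiction. ∎

*Proof of Theorem 1.4.* Iterating Lemma 4.1 along the path loses the factor $Z=\prod_{i=1}^D2/\gamma(g_i)$. By Lemma 4.2, $m=\mathbf E[(2/\gamma)^\theta]$ is finite. Markov's inequality gives $Z\le(m^D/\delta)^{1/\theta}\le(2^D/\delta)^{c_\nu}$ with probability at least $1-\delta$. ∎

For large Haar random gates we need a bound that does not deteriorate with the dimension.

**Lemma 4.3.** *For every $\eta>0$ the following holds for large enough $q$. Let $u$ be Haar random on $\mathbb C^r\otimes\mathbb C^n$, where $q=rn$ and $r\ge(\ln q)^3$, and let $V$ be the first factor. Then $\Pr[\varepsilon_V(u)>\eta]\le\eta$.*

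*Proof.* For Hermitian $n\times n$ matrices $A,B$, put
$$f_{A,B}(u)=\tfrac1r\mathrm{Tr}[(I\otimes B)u(I\otimes A)u^\dagger]-\tfrac1n\mathrm{Tr}A\,\mathrm{Tr}B.$$
This has mean zero, and $\varepsilon_V(u)$ is its supremum over traceless $A,B$ of unit Frobenius norm.

For projections of ranks $a$ and $b$, its Lipschitz constant is at most $2\sqrt{\min(a,b)/r}$. By Proposition 3.2,
$$\Pr\big[|f_{A,B}|>\sqrt{ab/r}\big]\le4e^{-cq\max(a,b)/4}.$$
The rank-$a$ projections have a $q^{-2}$-net in operator norm of size $e^{O(na\ln q)}$. Since $r\gg\ln q$, a union bound shows that with probability $1-o(1)$, all pairs of projections satisfy $|f_{A,B}|\le(r^{-1/2}+4/q)\sqrt{ab}$.

A positive matrix with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ equals $\sum_j(\lambda_j-\lambda_{j+1})P_j$, where $\lambda_{n+1}=0$ and $P_j$ is a projection of rank $j$. If its Frobenius norm is at most one, then
$$\sum_j(\lambda_j-\lambda_{j+1})\sqrt j\le\sum_j\lambda_j/\sqrt j\le\sqrt{1+\ln n}.$$
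Splitting $A$ and $B$ into positive and negative parts gives $\varepsilon_V(u)\le4(1+\ln n)(r^{-1/2}+4/q)=o(1)$. ∎

## 5 A Criterion for Mixing

### 5.1 Planar Exploration

Suppose each point of $\mathbb Z^2$ is revealed to be open or closed when it is queried. The *exploration* first queries the origin. It then repeatedly queries the first unqueried point, in a fixed order, that meets both of these conditions:

- it is a nearest neighbor of a known open point;
- it lies on the positive horizontal axis, or is at $\ell^\infty$-distance one from a known closed point.

It halts when no such point remains. The queried points form a connected set.

**Lemma 5.1.** *If the exploration halts after $n$ queries, then at least $n/10$ of the queried points are closed.*

*Proof.* Assume the origin is open, since otherwise $n=1$. Let $O$ be the set of open queried points and $f$ the number of closed ones. Let $(k,0)$ be the rightmost point of $O$ on the axis.

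The point $(k+1,0)$ was queried, is closed, and lies on the exterior boundary of $O$. By Proposition 3.3 and the halting rule, the entire exterior boundary was queried and is closed. It contains a point with each first coordinate $0,\dots,k$, so $f\ge k+1$. Apart from at most $k+1$ open points on the axis, every queried point is within distance one of a closed point. Thus $n\le k+1+9f\le10f$. ∎

### 5.2 Inspection Schemes

Fix a two-layer circuit. A *history* is a sequence of finite sets $S_t$, $t\in\frac12\mathbb Z$, satisfying two conditions. Each gate applied at time $t$ meets $S_t$ if and only if it meets $S_{t+1/2}$, and the two sets agree on the sites not acted upon. These are the only sequences of supports through which an operator can pass.

A *test* $(X,t)$ has outcome $1$ if $S_t$ meets $X$, and $0$ otherwise. A *pattern* $\pi$ prescribes the outcomes of finitely many tests. Let $\Pi_\pi$ be the product of the projections $\mathcal W_t^{-1}N_X\mathcal W_t$ for its outcomes $1$ and $\mathcal W_t^{-1}E_X\mathcal W_t$ for its outcomes $0$, with later times on the left.

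An *inspection scheme* with parameters $T\ge1$ and $\Lambda\ge4$ consists of the following.

- Distinct gates $g_z$ for $z\in\mathbb Z^2$, with $g_0$ in the first layer.
- A set of *nodes* $(z,t)$ that includes the *root* $(0,0)$. We call $z$ the *position* of the node. The node is *occupied* if $S_t$ meets $g_z$.
- For each node, a decision tree with at most $\Lambda$ leaves that makes tests at times in $[t-T,t+T]$. If the node is occupied, the leaf reached either declares it *blocked*, or names an occupied node $(z',t')$ with $|t'-t|\le T$ for each of the four neighbors $z'$ of $z$.

We also label each position *good* or *bad*. The labeling is *anchored* if every connected set of $n$ positions containing the origin has at most $n/20$ bad ones.

**Proposition 5.2.** *Suppose that $\gamma(g)>0$ for every gate, and that there is an inspection scheme with an anchored labeling and the following property.*

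*Take any history and any $n$ occupied nodes, including the root, whose positions are distinct, good and connected. Let $\pi$ consist of the outcomes of their inspections, together with outcome $1$ for the test $(g_0,0)$. If $f$ of the nodes are blocked, then*
$$\|\Pi_\pi\|\le\Lambda^{-60f},\qquad \|Q\Pi_\pi Q\|\le\Lambda^{n-60f}\,\|N_{g_0}Q\|^2\tag{1}$$
*for every orthogonal projection $Q$ that commutes with $\mathcal F$.*

*Then the circuit is mixing.*

*Proof.* **Step 1: exploring a history.** Given a history with occupied root, run the exploration as follows. The origin is assigned the root. Each later position is assigned the occupied node named by its first open neighbor. A bad position is declared closed without inspection. At a good position we inspect the assigned node, and declare the position closed if the node is blocked and open otherwise.

Call a halting run a *transcript*, and identify it with its pattern. There are at most $\Lambda^n$ transcripts with $n$ queries. By Lemma 5.1 and anchoring, each has at least $n/20$ blocked nodes. By (1), the sum $\Sigma=\sum_\pi\Pi_\pi$ over all transcripts converges in norm, and
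$$\|Q\Sigma Q\|\le\sum_{n\ge1}\Lambda^{n}\Lambda^{n-3n}\|N_{g_0}Q\|^2\le\tfrac13\|N_{g_0}Q\|^2.\tag{2}$$

**Step 2: an approximate identity.** We claim that for local $A$ and $B$,
$$\langle B,\mathcal F^{j'}(N_{g_0}-\Sigma)\mathcal F^jA\rangle\to0\qquad\text{as }\min(j,j')\to\infty.\tag{3}$$
Expand $\langle B,\mathcal F^{j'}N_{g_0}\mathcal F^jA\rangle$ over the exact supports at all times in $[-j,j']$. Only finitely many histories contribute. Each has occupied root, begins inside the support of $A$, and ends inside the support of $B$. Extend them to all times by keeping the end sets constant.

Explore each contributing history with one change: a position whose node has time outside $[-j+T,j'-T]$ is declared closed without inspection. Such a node is occupied within time $T$ of an endpoint. By the lightcone constraint, the number of these positions is at most a constant $k_0$ independent of $j$ and $j'$. The exploration halts, because only finitely many of the gates $g_z$ are ever occupied.

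Two different runs disagree on some test. Hence the patterns of the runs partition the contributing histories, and the histories with pattern $\pi$ sum to $\langle B,\mathcal F^{j'}\Pi_\pi\mathcal F^jA\rangle$.

The change does not affect runs with $n\le\min(j,j')/T$ queries. These terms therefore agree with the corresponding terms of $\Sigma$; a transcript with no contributing history has matrix element zero. By (1), the longer runs in each of the two sums contribute at most
$$\|A\|\|B\|\sum_{n>\min(j,j')/T}\Lambda^{n}\Lambda^{-3n+60k_0}.$$
This proves (3).

**Step 3: weak limits.** Let $W$ be a weak operator limit of $\mathcal F^j$ on $\mathcal H_0$, along a sequence $j\to\infty$. By weak compactness it suffices to show that $W=0$.

Both $W$ and $W^*$ are weak limits of powers of $\mathcal F$, so $W$ is normal and commutes with $\mathcal F^{\pm1}$. Therefore $W$ and $W^*$ have the same closed range, and the projection $Q$ onto it commutes with $\mathcal F$.

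In (3), take $A$ and $B$ traceless, and let first $j$ and then $j'$ tend to infinity along the sequence. We get $\langle W^*B,(N_{g_0}-\Sigma)WA\rangle=0$, and hence $QN_{g_0}Q=Q\Sigma Q$. The left side has norm $\|N_{g_0}Q\|^2$, so (2) forces $N_{g_0}Q=0$.

An operator in the range of $Q$ thus has zero occupation at every application of $g_0$. By Lemma 4.1 and connectivity, it has zero occupation at every gate. It is then a traceless scalar, so $Q=0$. ∎

**Lemma 5.3.** *Suppose that a random labeling gives each fixed set of $n$ positions more than $n/20$ bad ones with probability at most $64^{-n}$. Then it is anchored with probability at least $2/3$.*

*Proof.* A walk around a spanning tree shows that at most $16^n$ connected sets of size $n$ contain the origin. The failure probability is at most $\sum_{n\ge1}4^{-n}=1/3$. ∎

In both of our models, mixing is a translation-invariant event of an i.i.d. family indexed by a lattice. Its probability is therefore zero or one, and a lower bound of $2/3$ suffices.

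## 6 Mixing for Circuits with Grains

We now prove Theorem 1.1. By Haar invariance, we may absorb all brickwork gates contained in $\Gamma_z$ into $u_z$. Call the remaining brickwork gates *bulk gates*. The result is a two-layer circuit in which each $u_z$ is a first-layer gate. The second layer touches a grain only on its set $\partial\Gamma_z$ of boundary qubits. By Lemma 4.2, almost surely every gate has $\gamma>0$.

We inspect only the grains in one coordinate plane, indexed by $z\in\mathbb Z^2$. Write $E_z,N_z$ for $E_{\Gamma_z},N_{\Gamma_z}$. Distances are in $\ell^\infty$. Set
$$q=2^{w^d},\qquad r=2^{|\partial\Gamma_z|}\le q^{2d/w},\qquad \tau=11\ell,\qquad K=2^{\kappa\ell},\qquad T=K^4,$$
where $\kappa=\lceil21c_\nu\rceil+1$.

The assumptions give $w^{d-1}\ge2C$ and $T\le q^{4\kappa/C}$. By taking $C$ large, we may therefore assume that $w$ and $\ell$ are large, and that any fixed power of $rT$ is at most $q$. All $o(1)$ terms refer to $C\to\infty$.

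### 6.1 Influence Between Grains

Let $Y_z$ be the set of qubits within distance two of $\Gamma_z$. It is a union of first-layer blocks, and
$$N_z\mathcal F=N_z\mathcal FN_{Y_z},\qquad \mathcal FN_z=N_{Y_z}\mathcal FN_z.\tag{4}$$

**Lemma 6.1.** *There is an event of probability $1-o(1)$, determined by the gates within distance $25\ell$ of $\Gamma_z$, on which every neighbor $z'$ of $z$ and every $A\in\mathcal H$ satisfy*
$$\|N_{Y_z}A\|\le K\max_{t\in\mathbb Z,\ |t|\le\tau}\|N_{z'}A(t)\|.\tag{5}$$

We call $z$ *visible* when this event occurs.

*Proof.* We first join each bulk gate in $Y_z$ to a bulk gate touching $\Gamma_{z'}$, by a path of at most $20\ell$ bulk gates. Call a coordinate of a block's corner *free* if it lies in $[w-1,\ell-1]$ modulo $\ell$. A block is a bulk gate exactly when some coordinate is free, and one step of a path changes every coordinate by $\pm1$.

We can keep one coordinate free by oscillating it, while steering the others. In this way, first make all coordinates free. Next, choose a coordinate that is free at the target and bring it to its target value, which is possible because $d\ge2$. Finally bring the other coordinates to their targets. Each phase takes at most $6\ell$ steps. Erase any loops.

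Apply Theorem 1.4 with $\delta=2^{-\ell}$ to these at most $4\ell^d$ paths. Let $x$ be the maximum in (5). With probability $1-o(1)$, every bulk gate in $Y_z$ applied at time $0$ or $\pm\frac12$ has occupation at most $2^{21c_\nu\ell}x$.

Since $r\ge2^w$, Lemma 4.3 gives $\varepsilon_{\partial\Gamma_z}(u_z)\le\frac12$ with probability $1-o(1)$. Lemma 4.1 with $V=\partial\Gamma_z$ then gives $\|N_zA\|\le4\ell^d2^{21c_\nu\ell}x$. Adding the occupations of the other first-layer gates in $Y_z$ proves (5). ∎

For the rest of this section, patterns use only tests $(\Gamma_z,t)$ with integer $t$. Let $P_t$ be the product of the projections $E_z$ or $N_z$ that $\pi$ prescribes at time $t$, and define
$$M^\pi[a,b]=P_b\mathcal FP_{b-1}\cdots\mathcal FP_a.$$
This factors over consecutive time intervals, because $P_t^2=P_t$.

For a set $X$ of grains, let $M_X^\pi[a,b]$ retain only the gates and projections in the backward lightcone of $X$. This cone grows by at most $w\le\ell/2$ per period. Its operations can be commuted so that they act first, and the remaining operations form a contraction. Thus, for sets $X_i$ at pairwise distance greater than $(b-a)\ell$,
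$$\|M^\pi[a,b]\|\le\prod_i\|M_{X_i}^\pi[a,b]\|.\tag{6}$$

### 6.2 Walls

A pattern has a *wall at $z$* if it prescribes $1$ for $z$, and $0$ for a fixed neighbor $z'$, at all times of some interval $[sT,(s+1)T]$ with $s\in\mathbb Z$.

**Lemma 6.2.** *If $\pi$ has walls within $[a,b]$ at $f$ distinct visible grains, then $\|M^\pi[a,b]\|\le e^{-Kf}$.*

*Proof.* Consider $2\tau$ periods of one wall, and let $M$ be the corresponding operator restricted to the lightcone of $\{z,z'\}$. For a unit vector $A$, put $\delta^2=1-\|MA\|^2$. This is the sum of the squared norms removed by the $2\tau+1$ rounds of projections. The evolutions with and without projections therefore differ at every time by at most $\delta'=\sqrt{2\tau+1}\,\delta$.

Gates outside the cone do not affect the occupations of $z$ and $z'$. So the unprojected evolution satisfies $\|N_{z'}A(t)\|\le\delta'$ and $\|E_zA(t)\|\le\delta'$ throughout the interval. Applying (5) at its midpoint gives $1\le(K+1)\delta'$. Hence
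$$\|M\|^2\le1-\frac1{(2\tau+1)(K+1)^2}.$$

At least $f/(2\tau+4)^2$ of the walls have positions congruent modulo $2\tau+4$ in both coordinates. These are far enough apart for (6), and each contains $\lfloor T/2\tau\rfloor$ consecutive intervals as above. Therefore
$$\|M^\pi[a,b]\|\le\exp\left(-\frac{f\,\lfloor T/2\tau\rfloor}{2(2\tau+4)^2(2\tau+1)(K+1)^2}\right)\le e^{-Kf}.\qquad∎$$

### 6.3 Excursions

A pattern has an *excursion at $z$* if it prescribes $0,1,\dots,1,0$ for $z$ at consecutive times, with at least one $1$.

Sample each grain as $u=u''Du'$, where $u'$ and $u''$ are Haar random, $D$ is diagonal with independent uniform phases, and all three are independent. Then $u$ is Haar random. Call the grain *flat* if, for every Pauli string $\sigma$ on its boundary, the following have modulus at most $\eta=q^{-1/4}$:

- all entries of $u'\sigma u''$;
- all diagonal entries of $u'\sigma u'^\dagger$, when $\sigma\ne I$.

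Each entry is a mean-zero, 2-Lipschitz function of $u'$. By Proposition 3.2, a grain is flat with probability $1-o(1)$.

Partition $\mathbb Z^2$ into *tiles* of $3T\times3T$ grains, and color them periodically with four colors. Over $2T$ periods, tiles of the same color have disjoint lightcones and are far enough apart for (6).

**Lemma 6.3.** *For each tile $X$, the following holds with probability at least $1-2^{-T^3}$. For every $b\le2T$ and every pattern $\pi$ with excursions within $[0,b]$ at $k$ distinct flat grains of $X$,*
$$\|M_X^\pi[0,b]\|\le q^{-k/10}.$$

We call such a tile *absorbing*. This event depends only on the randomness in its lightcone.

*Proof.* Condition on everything except the diagonal phases, and fix $b$ and $\pi$ with $k\ge1$. Write $M=M^\pi_X[0,b]$. In bounding $M$, we also fix the phases of all but the $k$ chosen grains.

**Step 1: recording the phases.** Let $\widehat M$ be multiplication by $M$ on the square-integrable, vector-valued functions of the remaining phases. For each chosen grain, use the Fourier basis $|\xi\rangle$, $\xi\in\mathbb Z^q$. Let $e_{ij}=\sqrt q\,|i\rangle\langle j|$ be the orthonormal matrix units, and let $\delta_i$ be the standard basis of $\mathbb Z^q$. Then
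$$\mathrm{Ad}_D:\ e_{ij}\otimes|\xi\rangle\mapsto e_{ij}\otimes|\xi+\delta_i-\delta_j\rangle.$$
One period, or its adjoint, increases the *degree* $\|\xi\|_1$ by at most two. Put $p=T^{2d+1}$ and $\Delta=8pT$.

For each chosen grain, define two projections.

- $\mathsf F$ projects onto the span of $(u'^\dagger e_{ij}u')\otimes|\xi\rangle$ with $i\ne j$ and $\xi_i=\xi_j=0$.
- $\mathsf S$ projects onto the span of $(u''e_{ij}u''^\dagger)\otimes|\xi\rangle$ with $\xi_i\ne0$ and $\xi_j\ne0$.

Thus $\mathsf F$ says that the next two indices are fresh, and $\mathsf S$ says that the last two are stored in $\xi$. Both preserve $\xi$. They satisfy
$$\mathsf F\le N_z,\qquad \mathrm{Ad}_u\mathsf F=\mathsf S\,\mathrm{Ad}_u\mathsf F.\tag{7}$$

**Step 2: two small factors.** For boundary Pauli strings $\sigma,\sigma'$, let $L_{\sigma\sigma'}(A)=\sigma A\sigma'$. We claim that on vectors of degree at most $\Delta$,
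$$\|(I-\mathsf F)L_{\sigma\sigma'}\mathsf S\|\le2\Delta^2\eta,\qquad \|(N_z-\mathsf F)L_{\sigma\sigma'}E_z\|\le2\Delta^2\eta.\tag{8}$$
It suffices to fix $\xi$, whose support $J$ has at most $\Delta$ elements. A pair $(i',j')$ fails to be fresh only if $i'\in J$, $j'\in J$ or $i'=j'$.

In the bases defining $\mathsf S$ and $\mathsf F$, the map $L_{\sigma\sigma'}$ has entries $W_{i'i}\overline{W'_{j'j}}$, where $W=u'\sigma u''$ and $W'=u'\sigma'u''$. For fixed $i,j\in J$, flatness and unitarity bound the sum of their squared moduli over non-fresh pairs by $(2\Delta+1)\eta^2$. The first operator in (8) thus has squared Frobenius norm at most $3\Delta^3\eta^2$.

For the second operator, $N_z(\sigma\sigma')$ is either zero or a phase times a nontrivial Pauli string $\sigma''$. The rows and columns of $u'\sigma''u'^\dagger$ indexed by $J$ carry squared norm at most $2\Delta/q$. Its diagonal carries at most $\eta^2$. This proves (8).

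**Step 3: the first non-fresh time.** Fix one excursion at each chosen grain, and let its zeros be at times $t_0<t_1$. Decompose $\widehat M$ according to the first $t\in(t_0,t_1]$ at which the grain lies in the range of $I-\mathsf F$. Explicitly, replace $N_z$ by $\mathsf F$ at the times strictly between $t_0$ and $t$, and insert $I-\mathsf F$ at time $t$. These terms sum to $\widehat M$, because $E_z\mathsf F=0$. Doing this for all $k$ grains gives at most $(2T)^k$ terms.

In one such term, consider the second layer between times $t-1$ and $t$. If $t>t_0+1$, then by (7) this layer is preceded by $\mathsf S$ and followed by $I-\mathsf F$. If $t=t_0+1$, it is preceded by $E_z$ and followed by $N_z-\mathsf F$.

The layer acts on the grain only through its boundary. The $r^4$ maps $L_{\sigma\sigma'}$ form an orthogonal basis of unitaries on the boundary operator space, so we can expand the layer in this basis. If several grains use the same layer, we expand in the tensor product basis. Each coefficient is a normalized partial trace of a unitary, and hence a contraction.

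Every resulting term contains one factor from (8) for each of the $k$ grains, and all its other factors are contractions. On vectors of degree at most $\Delta-4T$ in each grain, the norm of $\widehat M$ is therefore at most
$$\big(4Tr^4\Delta^2q^{-1/4}\big)^k\le\beta^k,\qquad\text{where }\beta=q^{-1/5}/4.$$

**Step 4: returning to fixed phases.** Let $m$ be the dimension of the operator space of the lightcone. Then $\log_2m\le2(5T\ell+1)^d\le T^{2d}$. Summing over an orthonormal basis $\{e\}$ of this space,
$$\mathbf E\,\mathrm{Tr}(M^*M)^p=\sum_e\big\langle e\otimes|0\rangle,\ (\widehat M^*\widehat M)^p\,e\otimes|0\rangle\big\rangle\le m\beta^{kp}.$$
Indeed, the degree stays at most $\Delta$ throughout the product. Each $\widehat M$ then contributes $\beta^k$, and each $\widehat M^*$ is a contraction. Markov's inequality gives $\Pr[\|M\|>q^{-k/10}]\le m4^{-p}$.

There are at most $2T\cdot3^{(5T+2)^2(2T+1)}\le2^{T^4}$ choices of $b\ge1$ and of a pattern in the cone. The total failure probability is at most $2^{T^4+T^{2d}}4^{-p}\le2^{-T^3}$. ∎

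### 6.4 Proof of Theorem 1.1

We verify the hypotheses of Proposition 5.2 with $g_z=u_z$ and $\Lambda=T^{20}$.

**The scheme.** The nodes are the pairs $(z,sT)$ with $s\in\mathbb Z$. To inspect one, consider $z$ and its four neighbors. For each of these five grains, read its outcomes on $[(s-1)T,(s+1)T]$ in time order, stopping as soon as an excursion is completed. Each string read has the form $1^i0^j1^k$, possibly followed by a $0$. There are at most $T^4$ such strings, so the tree has at most $T^{20}$ leaves.

Declare the node blocked if we find an excursion, or a wall at $z$. Suppose it is occupied and not blocked. Then the zeros of each of the five strings form an interval. Hence $z$ has outcome $1$ throughout one half of the window. No neighbor has outcome $0$ at both ends of that half, since this would give a wall. So each neighbor has an occupied node at one of those ends, as required.

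**The labeling.** Call a grain *defective* if it is not visible, is not flat, or lies in a tile that is not absorbing. Call a position bad if it or one of its four neighbors is defective.

If a fixed set of $n$ positions has more than $n/20$ bad ones, then its neighborhood, of size at most $5n$, has at least $n/100$ defective grains. There are two cases.

- At least $n/200$ of them are not visible or not flat. Each such event has probability $o(1)$, and the events are independent for positions congruent modulo $60$. This case has probability at most $2^{5n}\,o(1)^{n/720000}$.
- At least $n/200$ of them lie in non-absorbing tiles. Then at least $n/(7200T^2)$ tiles of one color are non-absorbing. By Lemma 6.3 and independence, this case has probability at most $2^{5n}2^{-Tn/7200}$.

For large $C$ the sum is at most $64^{-n}$, so Lemma 5.3 applies.

**The first bound in (1).** Let $\pi$, $n$ and $f$ be as in Proposition 5.2. Let $t_-$ and $t_+$ be the first and last times at which $\pi$ prescribes a $1$, say at grains $z_-$ and $z_+$. Put $a=t_--1$ and $b=t_++1$. All walls and excursions of $\pi$ lie in $[a,b]$.

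If at least $f/2$ nodes are blocked by walls, Lemma 6.2 gives $\|M^\pi[a,b]\|\le e^{-Kf/2}$.

Otherwise there are excursions at $f/10$ or more distinct grains, since each grain is read by at most five nodes. At least $f/80$ of them have the same tile color and lie in windows with the same parity of $s$. Cut $[a,b]$ at the endpoints of the windows with that parity. Then (6) and Lemma 6.3 give $\|M^\pi[a,b]\|\le q^{-f/800}$.

In both cases, for large $C$,
$$\|\Pi_\pi\|\le\|M^\pi[a,b]\|\le T^{-1200f}=\Lambda^{-60f}.\tag{9}$$

**The second bound in (1).** Let $Q$ commute with $\mathcal F$, and put $\mu=K^{n+1}\|N_{g_0}Q\|$. For visible $z$ and any neighbor $z'$, inequality (5) gives $\|N_{Y_z}Q\|\le K\|N_{z'}Q\|$. All grains in $\pi$ are visible, and each is joined to the origin by at most $n$ steps through such grains. So each of them satisfies
$$\|N_zQ\|\le\|N_{Y_z}Q\|\le\mu.$$
For $z=0$ this uses one step to a neighbor and one step back.

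By (4), $M^\pi[a,b]=N_{Y_{z_+}}M^\pi[a,b]N_{Y_{z_-}}$. Also,
$$\Pi_\pi=J_+\,\mathcal F^{-b}M^\pi[a,b]\mathcal F^a\,J_-,$$
where each of $J_\pm$ is a product of at most $5n(2T+1)$ projections of the form $\mathcal F^{-t}E_z\mathcal F^t$. Each such projection moves a unit vector in the range of $Q$ by at most $\mu$. Telescoping gives
$$\|N_{Y_{z_-}}\mathcal F^aJ_-Q\|\le\big(5n(2T+1)+1\big)\mu\le T^{2n}\mu.$$
The same bound holds for $\|QJ_+\mathcal F^{-b}N_{Y_{z_+}}\|$. Combining these with (9) and $K^{2n+2}\le T^n$,
$$\|Q\Pi_\pi Q\|\le T^{5n}\Lambda^{-60f}\|N_{g_0}Q\|^2.$$

This proves (1). The circuit is mixing with probability at least $2/3$, and therefore almost surely. ∎

## 7 Applications

### 7.1 Absence of Localization

*Proof of Corollary 1.2.* Local operators are dense in $\mathcal H$, so mixing means that $\mathcal F^t\to0$ weakly on $\mathcal H_0$. This excludes eigenvectors in $\mathcal H_0$ and proves the first claim.

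For the second claim, the initial state has the form $B\mapsto\mathrm{tr}(B\rho)$, with $\rho$ local and $\mathrm{tr}\rho=1$. Mixing gives $\mathrm{tr}(B\rho(t))\to\mathrm{tr}B$ for each local $B$.

For the third, assume $\mathrm{tr}A=0$ and put $\bar A_k=k^{-1}\sum_{t=0}^{k-1}A(t)$. Fix $k$ and take $L$ large enough that the box contains the relevant lightcone. Every eigenvector then satisfies $\langle\psi|A|\psi\rangle=\langle\psi|\bar A_k|\psi\rangle$. The mean square of these diagonal entries is at most $\|\bar A_k\|^2$, which tends to zero as $k\to\infty$ by mixing. ∎

### 7.2 Haar Random Floquet Circuits

*Proof of Theorem 1.3.* For $z\in\mathbb Z^2$, let $g_z$ be the gate with corner
$$z_1(1,1,\dots,1)+z_2(1,-1,\dots,-1).$$
Gates at neighboring positions share a site. The nodes are the applications of these gates.

An inspection tests every site of the gate just before and just after it acts, so we can take $T=1$ and $\Lambda=4^{2^d}$. The node is blocked if some site has outcome $0$ both times. If it is not blocked, each neighboring gate is occupied in the preceding or the following layer.

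Call $z$ good if $\varepsilon_{\{v\}}(g_z)\le\Lambda^{-60}$ for all $v\in g_z$. These events are independent. By Lemma 4.3, their probability tends to one as $h\to\infty$, so Lemma 5.3 applies for large $h$. By Lemma 4.2, almost surely every gate has $\gamma>0$.

In each layer of $\Pi_\pi$, the inspected gates and their projections act on different tensor factors. Each blocked gate contributes norm at most $\Lambda^{-60}$. This gives the first bound in (1).

Given $Q$, let $\mu(z)$ be the largest occupation of $g_z$ by a unit vector in its range. This is the same at every application. Lemma 4.1, applied along good positions, gives $\mu(z)\le4^n\mu(0)$ for each inspected $z$. The projections at the earliest time of $\pi$ force some inspected gate to be occupied, and so do those at the latest time. Hence
$$\|Q\Pi_\pi Q\|\le16^n\Lambda^{-60f}\mu(0)^2,$$
which gives the second bound in (1).

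Proposition 5.2 and the zero-one law show that the circuit is mixing almost surely. The proof of Corollary 1.2 used only mixing, so its conclusions follow as well. ∎

## References

[AGP06] P. Aliferis, D. Gottesman, J. Preskill. Quantum accuracy threshold for concatenated distance-3 codes. *Quantum Inf. Comput.* 6 (2006).

[AHS26] S. Arunachalam, Q. Huang, M. Sinha. Learning random quantum circuits and the emergence of pseudorandomness. arXiv:2609.39821.

[BKP19] B. Bertini, P. Kos, T. Prosen. Exact correlation functions for dual-unitary lattice models in 1+1 dimensions. *Phys. Rev. Lett.* 123, 210601 (2019).

[CDC18] A. Chan, A. De Luca, J. T. Chalker. Solution of a minimal model for many-body quantum chaos. *Phys. Rev. X* 8, 041019 (2018).

[Cha26] J. T. Chalker. Random quantum circuits, chaos and quantum thermalization. arXiv:2608.21303.

[DH17] W. De Roeck, F. Huveneers. Stability and instability towards delocalization in many-body localization systems. *Phys. Rev. B* 95, 155129 (2017).

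[FGZ24] B. Fefferman, S. Ghosh, W. Zhan. Anti-concentration for the unitary Haar measure and applications to random quantum circuits. arXiv:2407.19561.

[FRT+23] T. Farshi, J. Richter, D. Toniolo, A. Pal, L. Masanes. Absence of localization in two-dimensional Clifford circuits. arXiv:2210.10129.

[Has07] M. B. Hastings. Random unitaries give quantum expanders. *Phys. Rev. A* 76, 032315 (2007).

[HP07] P. Hayden, J. Preskill. Black holes as mirrors: quantum information in random subsystems. *JHEP* 09, 120 (2007).

[Imb16] J. Z. Imbrie. On many-body localization for quantum spin chains. *J. Stat. Phys.* 163 (2016).

[KBP21] P. Kos, B. Bertini, T. Prosen. Correlations in perturbed dual-unitary circuits: efficient path-integral formula. arXiv:2006.07304.

[Kes86] H. Kesten. Aspects of first passage percolation. *Lecture Notes in Mathematics* 1180, Springer, 1986.

[KR26] A. Kapustin, D. Radamovich. Chaos and thermalization in Clifford-Floquet dynamics. arXiv:2601.00511.

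[LHD17] D. J. Luitz, F. Huveneers, W. De Roeck. How a small quantum bath can thermalize long localized chains. *Phys. Rev. Lett.* 119, 150602 (2017).

[Mec19] E. S. Meckes. *The Random Matrix Theory of the Classical Compact Groups.* Cambridge University Press, 2019.

[PBA19] I.-D. Potirniche, S. Banerjee, E. Altman. Exploration of the stability of many-body localization in $d>1$. *Phys. Rev. B* 99, 205149 (2019).

[Pis14] G. Pisier. Quantum expanders and geometry of operator spaces. *J. Eur. Math. Soc.* 16 (2014).

[Tim13] Á. Timár. Boundary-connectivity via graph theory. *Proc. Amer. Math. Soc.* 141 (2013).

[Zha19] M. Zhandry. How to record quantum queries, and applications to quantum indifferentiability. *CRYPTO* 2019.
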